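# MINIMUM-VOLUME PREDICTION WITHOUT NORMALIZATION: OPTIMAL RATES FROM LOCAL CONTRASTS AND A TEST-TIME VETO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Highest-density regions do not depend on the normalizing constant of a density. Guarantees for learning them nevertheless rely on integration over the response space, because a score that is accurate on the data can still be low on a huge set that no sample visits. We show that the integral can be avoided. Consider any class of $e^V$ unnormalized scores, one of which is correct, and suppose that a local random walk for the data law mixes in $\tau$ steps. Nothing is assumed about the other scores. From $n$ observations and polynomially many evaluation points, we construct conformal regions with efficiency gap $O(\sqrt{V/n}+\tau V/n)$. The leading term is the rate of exact maximum likelihood and involves neither the dimension nor $\tau$. The key step occurs at test time: a candidate response is vetoed if walks started from it can be told apart from the data. For rules limited to $e^{cd}$ evaluations in response dimension $d$, we prove that both terms are necessary, the second up to a polynomial factor in $d$. Such rules also need test-time exploration, and they cannot estimate the normalizing constant.

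## 1 INTRODUCTION

Let $Z=(X,Y)$ consist of a covariate $X\in\mathcal X$ and a response $Y\in\mathcal Y\subseteq\mathbb R^d$, and write $\mu$ for Lebesgue measure. A region $C$ has conditional coverage $\pi_C(x)=\mathbb P(Y\in C(x)\mid X=x)$. The best coverage available at volume $v$ is

$$M_x(v)=\sup\{\mathbb P(Y\in A\mid X=x):\mu(A)\le v\},$$

which is attained by a conditional highest-density region (HDR; Hyndman, 1996). For $\alpha\in(0,1)$, we measure a region by its efficiency gap and its total error:

$$\operatorname{Gap}(C)=\mathbb E\big[M_X(\mu(C(X)))-\pi_C(X)\big],\qquad \operatorname{Err}(C)=\operatorname{Gap}(C)+\mathbb E|\pi_C(X)-(1-\alpha)|. \tag{1}$$

If the integrand of $\operatorname{Gap}$ equals $g$ at $x$ and $\pi_C(x)+g<1$, then $C(x)$ has exactly the volume of the smallest region with coverage $\pi_C(x)+g$. Thus $\operatorname{Err}$ vanishes precisely at solutions of the conditional minimum-volume problem.

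Lebesgue-contrastive prediction (LECP; Anonymous, 2026) starts from the observation that an unnormalized score determines every HDR. Its objective still contains an integral over $\mathcal Y$, estimated with importance weights whose variance grows with $d$. Its theory reflects this. Accuracy under the data law gives conditional coverage, whereas volume optimality also requires accuracy under Lebesgue measure. That work leaves finite-sample rates open and suggests adaptive or amortized proposals for high dimensions. Behind these problems lies a basic question: **can minimum-volume regions be learned when normalization is infeasible?**

We show that they can. The obstacle is spurious low-score regions far from the data. Finding them in training can take exponentially many evaluations, but they need not be found in training. A spurious region matters only when a candidate response lies in it, and the candidate then tells us where to look.

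We make three contributions. (1) We introduce veto-contrastive prediction (VCP), which uses no importance weights, reference intensity or volume computation. (2) For arbitrary, possibly misspecified, finite score classes, we prove that VCP attains the maximum-likelihood rate up to a second-order term, assuming mixing only for the data law (Theorem 1). (3) We prove lower bounds for both terms of the rate. We also show that no training-time proposal scheme can replace the veto, and that normalization needs exponentially many evaluations under the same assumption (Theorem 2).

## 2 RELATED WORK

**Minimum-volume prediction.** Set-class methods require the volumes of their candidate sets (Scott & Nowak, 2006; Gao et al., 2025; Braun et al., 2026). Plug-in methods require a density estimate that is accurate over the response space (Izbicki et al., 2022). Dai et al. (2025) obtain such an estimate by classification against a global reference. Ohn (2026) gives a minimax theory for Hölder densities in fixed dimension. Our gap is a coverage-scale counterpart of the shape loss in that work and of the mass–volume criterion of Clémençon & Thomas (2018).

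**Learning unnormalized models.** Our local loss is conditional noise-contrastive estimation (Ceylan & Gutmann, 2018). Our residual loss follows the time-reversal view of contrastive divergence (Yair & Michaeli, 2021). Existing finite-sample guarantees constrain the whole model: Koehler et al. (2023) use the worst log-Sobolev constant in the class, and Glaser et al. (2024) treat exponential families with uniformly contracting chains. With assumptions on the data law alone, a learned score supports *sampling* from data-based initialization (Koehler & Vuong, 2023; Koehler et al., 2024); see also Xun et al. (2025) for posterior sampling. We borrow their comparison with a stationary chain. A sampler can ignore regions that it never visits, but a prediction set pays for their volume. We know of no earlier volume guarantee with polynomially many evaluations that leaves the incorrect scores unconstrained.

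**Test-time rejection.** Goldwasser et al. (2020) reject test points using hypotheses that agree with a fitted classifier on the training sample and disagree with it on a test sample. Our veto has this form. Here, however, the relevant test distribution may have infinite mass and cannot be sampled, so we generate a batch from the single candidate. Starting a chain at the point under test goes back to Besag & Clifford (1989). The new step is that reversibility turns this test into a bound on Lebesgue volume.

## 3 VETO-CONTRASTIVE PREDICTION

Let $p$ be the density of $Z$ with respect to $\nu=\nu_X\otimes\mu$, where $\nu_X$ is a $\sigma$-finite measure on a standard Borel space $\mathcal X$. If $\nu_X$ is Lebesgue measure, $p$ is the joint density. If $\nu_X=P_X$, it is the conditional density.

Let $\mathcal S$ be a finite class of measurable scores with values in $(-\infty,\infty]$, and put $V=\max\{1,\log|\mathcal S|\}$. For example, networks whose weights occupy $k\ge1$ bits have $V\le k$. Write $f_s=e^{-s}$. These functions need not be integrable.

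Fix a proposal kernel $Q$ such that $\nu(dz)Q(z,dz')$ is symmetric, such as a small Gaussian perturbation when $\nu$ is Lebesgue measure. For $f\ge0$, the **$f$-walk** proposes $z'\sim Q(z,\cdot)$ and moves there with probability $f(z')/\{f(z)+f(z')\}$ (Barker, 1965). Throughout, $0/0=0$. The kernel $P_f$ of this walk is reversible with respect to $f\nu$.

The procedure takes a walk length $\tau\ge1$. It uses independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_{\rm val},\mathcal D_{\rm lev},\mathcal D_{\rm cal}$, each consisting of $n$ i.i.d. observations.

### 3.1 Local and Residual Contrasts

For each $Z_i\in\mathcal D_1$, draw one reference $Z_i'\sim Q(Z_i,\cdot)$. The pilot score $s_0$ minimizes over $\mathcal S$

$$\widehat{\mathcal R}_{\rm loc}(s)=\sum_{Z_i\in\mathcal D_1}\log\big(1+e^{s(Z_i)-s(Z_i')}\big). \tag{2}$$

Put $f_0=e^{-s_0}$, and discard the points of $\mathcal D_2$ at which $f_0=0$. For each remaining point, let $Z_i'$ be the endpoint of a $\tau$-step $f_0$-walk from $Z_i$. Define

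$$\widehat{\mathcal R}_{\rm res}(s)=\sum_{Z_i\in\mathcal D_2}\log\big(1+e^{(s-s_0)(Z_i)-(s-s_0)(Z_i')}\big). \tag{3}$$

In both sums, a term is infinite if $s(Z_i)=\infty$. The fitted score $\widehat s$ minimizes $\widehat{\mathcal R}_{\rm loc}+\widehat{\mathcal R}_{\rm res}$ over $\mathcal S$. Write $\widehat f=e^{-\widehat s}$.

### 3.2 The Test-Time Veto

For $s\in\mathcal S$ and $c>0$, the set

$$E_{s,c}=\{z:\widehat f(z)>c\,f_s(z)\} \tag{4}$$

is where $s$ says that the fit is too generous. Call it **admissible** if it contains at most $n/32$ points of $\mathcal D_{\rm val}$. We cannot remove all admissible sets, since their union may be the whole space.

Instead, run $m=\lceil8(V+\log n)\rceil$ independent $\tau$-step $\widehat f$-walks from the candidate $z$. We **veto** $z$ if a single admissible set contains at least half of the $m$ endpoints. This is one constrained classification problem over $\mathcal S$. The $m$ random seeds are drawn once and shared by all candidates, so

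$$\widetilde s(z)=\begin{cases}+\infty,&z\text{ is vetoed},\\ \widehat s(z),&\text{otherwise}\end{cases} \tag{5}$$

is a fixed function.

Walks from a real observation end at nearly independent draws from $p$, so no admissible set contains half of the endpoints. On the other hand, the correct score supplies an admissible set containing the spurious regions. By reversibility, the fitted mass that walks carry out of this set equals the mass that they carry into it. The incoming mass starts where the fit is dominated by the data law, and is therefore small.

### 3.3 Conditional Level and Conformal Calibration

Fit any real-valued level $\widehat t(x)$ on $\mathcal D_{\rm lev}$. Order points by $\widetilde s(x,y)-\widehat t(x)$, breaking ties by the first coordinate of $y$. The region $\widehat C_\alpha$ consists of all points up to the $\lceil(n+1)(1-\alpha)\rceil$-th calibration point in this order. It is the whole space if that index exceeds $n$.

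**Algorithm 1** Veto-contrastive prediction (VCP)

```
Require: score class S, proposal Q, walk length τ, miscoverage level α.
1. Fit the pilot score by minimizing (2) on D_1.
2. Walk τ steps from each point of D_2; fit ŝ by minimizing (2) + (3).
3. Draw m seeds. To evaluate the score (5) at a point z:
     run m walks of length τ from z;
     return +∞ if one admissible set holds at least half of the endpoints;
     otherwise return ŝ(z).
4. Fit the level on D_lev and calibrate on D_cal.
```

Training and calibration evaluate scores at $O(n\tau(V+\log n))$ points. Each candidate needs $O(\tau(V+\log n))$ more.

## 4 THEORETICAL ANALYSIS

### 4.1 Finite-Sample Validity and Minimum-Volume Optimality

**Assumption 1 (Mixing of the data law).** *For $Z\sim p$, $\ \mathbb E\,\mathrm{TV}(P_p^\tau(Z,\cdot),p)\le\eta$.*

The assumption concerns only the true density and a typical starting point. The walk for $\widehat f$ may have traps, exponentially many modes, or no stationary probability law.

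Write $p_s=f_s/\int f_s\,d\nu$ whenever the integral is positive and finite. Minimizing over such $s$, define

$$r^2=\min_{s}\mathrm{KL}(p\,\|\,p_s)+\frac Vn,\qquad \varepsilon_n=r+\tau r^2+\eta. \tag{6}$$

Maximum likelihood with exact normalizing constants has $L^1$ error $O(r)$ (Barron & Cover, 1991; Zhang, 2006).

Call $C$ a *level region* if $\{y:\widetilde s(x,y)<t(x)\}\subseteq C(x)\subseteq\{y:\widetilde s(x,y)\le t(x)\}$ for some extended-real function $t$. In particular, $\widehat C_\alpha$ is a level region.

**Theorem 1 (Minimum volume without normalization).** *Algorithm 1 always satisfies $\mathbb P(Y\in\widehat C_\alpha(X))\ge1-\alpha$. Under Assumption 1, the following hold with a universal constant $C_0$.*

*(i) **Global accuracy.** The error $\delta_n=\min\{1,\ \inf_{c>0}\|c\,e^{-\widetilde s}-p\|_{L^1(\nu)}\}$ satisfies $\mathbb E\delta_n\le C_0\varepsilon_n$.*

*(ii) **Efficiency.** Simultaneously for all level regions $C$, $\ \operatorname{Gap}(C)\le\delta_n$.*

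*(iii) **Total error.** Without covariates, $\mathbb E\operatorname{Err}(\widehat C_\alpha)\le C_0\varepsilon_n$.*

If the class contains $-\log p$ up to an additive constant and $\eta\le n^{-1/2}$, the rate is

$$\sqrt{V/n}+\tau V/n. \tag{7}$$

Part (i) is a Lebesgue-domain guarantee of the kind that the analysis of LECP assumes. Part (ii) holds for any level learner. A correctly specified level class gives conditional coverage as well.

**Corollary 1 (Conditional HDR).** *In addition to Assumption 1, suppose that $\{y:p(x,y)\ge c_\alpha(x)\}$ has conditional coverage $1-\alpha$, with $c_\alpha>0$. Suppose that, for some $\kappa\ge1$ and all $v>0$,*

$$\mathbb P\big(|\log p(Z)-\log c_\alpha(X)|\le v\big)\le\kappa v.$$

*Let $\mathcal T$ be a class of at most $e^V$ levels containing $-\log c_\alpha$ up to an additive constant. With the level learner of Appendix A.4, $\ \mathbb E\operatorname{Err}(\widehat C_\alpha)\le C_0\sqrt{\kappa\varepsilon_n}$.*

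The walk length is polynomial under a standard isoperimetric condition. Mixing bounds of this type are well known (see Andrieu et al., 2024), and we include a proof for completeness.

**Proposition 1 (Polynomial walk length).** *Let $\nu$ be Lebesgue measure on $\mathbb R^D$. Suppose that $\log p$ is $L$-Lipschitz and that $\operatorname{Var}_p(g)\le C_P\,\mathbb E_p|\nabla g|^2$ for all smooth $g$. Take $Q(z,\cdot)=\mathcal N(z,I/(L^2D))$ and put $\chi=2+C_PL^2D$. Then, for $\eta\in(0,1)$, Assumption 1 holds with $\tau=O(D\chi\log(D\chi/\eta))$.*

For example, let $Z=F(\xi)+\sigma\zeta$, where $\xi$ is standard Gaussian, $F$ is any $\Lambda$-Lipschitz map, and $\zeta$ is independent noise with i.i.d. standard Laplace coordinates. Then one may take $L=\sqrt D/\sigma$ and $C_P=\Lambda^2+4\sigma^2$. The conditional laws may have exponentially many separated modes, as when $X$ is a noisy coordinatewise absolute value of $Y$.

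### 4.2 Lower Bounds

An **evaluation rule** receives the sample and the size of $\mathcal S$. It may query any point $z$, adaptively, and is then told $s(z)$ for *every* $s\in\mathcal S$. All other computation is free. Given a candidate, it may make further queries before accepting or rejecting. Its region is the set of accepted candidates, with its internal randomness held fixed. Its budget counts the training queries plus the queries for one candidate. This model includes VCP, and it includes LECP with any adaptive proposal scheme.

On $[0,1]^d$, let $Q$ redraw two randomly chosen coordinates uniformly. Let $\mathfrak P(V,\tau)$ consist of the covariate-free problems $(p,\mathcal S)$ in which $\log|\mathcal S|\le V$, the class contains $-\log p$ up to a constant, and Assumption 1 holds with $\eta=e^{-d}$.

**Theorem 2 (Limits of evaluation rules).** *There are $c,C>0$, depending only on $\alpha$, with the following property. Let $d\ge C$ and $B=2^{\lfloor d/100\rfloor}$. Suppose that $d\le V\le B$, $\ Cd^6\le\tau\le B$ and $n\le B$. Every evaluation rule with $n$ observations and budget $B$ satisfies the following.*

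*(i) **Both terms of the rate are necessary.** On some problem in $\mathfrak P(V,\tau)$,*

$$\mathbb E\operatorname{Err}\ge c\min\Big\{1,\ \sqrt{\frac Vn}+\frac{\tau V}{d^7n}\Big\}.$$

*(ii) **Test-time exploration is necessary.** If the rule makes at most $V/d$ queries after seeing the candidate, then $\mathbb E\operatorname{Err}\ge c$ on some problem in $\mathfrak P(V,\tau)$.*

*(iii) **Normalization is infeasible.** If the rule instead outputs a number, then on some problem in $\mathfrak P(V,\tau)$ with $\mathcal S=\{s\}$, it misses $\int e^{-s}d\mu$ by a factor of at least $\sqrt B$ with probability at least $1/3$.*

When $n,V,\tau$ are polynomial in $d$, VCP is far within this budget. Hence (7) is the minimax rate among such rules, apart from the factor $d^7$ in its second term. Part (ii) applies to every method that decides membership from score values at the candidate alone, however those scores were trained or combined. Part (iii) and Theorem 1 together give an exponential separation between learning minimum-volume regions and normalizing the density.

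## 5 CONCLUSIONS

Minimum-volume regions can be learned at the maximum-likelihood rate from unnormalized scores, even when their normalizing constants are out of reach. Mixing is needed only for the data law, and it affects only the second-order term. The unavoidable cost is exploration from the candidate at test time.

**Limitations and future work.** We count evaluation points and treat optimization over the class as an oracle. For neural networks this does not give polynomial running time, and the lower bounds do not cover methods that exploit a specific architecture. The walk must move the covariates, so it needs either a joint score or a proposal that is symmetric for $P_X\otimes\mu$. We do not claim that the rate in Corollary 1 or the factor $d^7$ is sharp. We have not tested VCP empirically.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Notation and preliminary identities

**Basic conventions.** We write $\lesssim$ for inequality up to a universal constant, and $p(A)=\int_Ap\,d\nu$. Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Since $x\le2y+2(\sqrt x-\sqrt y)^2$,

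$$\mathbb E_{P'}\phi\le2\,\mathbb E_P\phi+2H^2(P,P')\qquad\text{for }0\le\phi\le1. \tag{8}$$

We may assume $r\le1/32$, because the error bounds are otherwise trivial. Thus $V\le n/1024$. Let $s^\circ$ attain the minimum in (6), and put $p^\circ=p_{s^\circ}$ and $a^2=\mathrm{KL}(p\|p^\circ)$. By Pinsker's inequality, $a_1:=\|p-p^\circ\|_1\le\sqrt2\,r$.

**A common form for the contrasts.** Take $(g,K)=(1,Q)$ for the local contrast and $(g,K)=(f_0,P_{f_0}^\tau)$ for the residual contrast. The measure $\omega(dz,dz')=g(z)\nu(dz)K(z,dz')$ is symmetric and is carried by $G\times G$, where $G=\{g>0\}$. A prime on a function denotes evaluation at $z'$. On $G\times G$, put

$$u=\frac pg,\qquad b_f(z,z')=\frac{f/g}{f/g+f'/g'},\qquad \Delta^2(f)=\iint\big(\sqrt{b_f}-\sqrt{b_p}\big)^2(u+u')\,d\omega.$$

Retained pairs have sub-probability law $u\omega$, and the loss of a pair is $-\log b_f$. We write $\Delta_{\rm loc}$ and $\Delta_{\rm res}$ for the two versions of $\Delta$. Since $b_f=0$ wherever $f(z)=0$,

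$$p(f=0)\le\Delta_{\rm loc}^2(f). \tag{9}$$

### A.2 Accuracy lemmas

The first lemma is the resolvability argument of Barron & Cover (1991) and Zhang (2006), applied to the orientation of a pair.

**Lemma 1 (Contrastive error).** *We have $\mathbb E\Delta_{\rm loc}^2(f_0)\le2r^2$ and $\mathbb E[\Delta_{\rm loc}^2(\widehat f)+\Delta_{\rm res}^2(\widehat f)]\le2r^2$.*

*Proof.* Fix one contrast, conditioning on the first stage in the residual case. Let $\ell_f=\log(b_p/b_f)$ for a retained pair and $\ell_f=0$ otherwise.

We have $\iint b_p(u+u')\,d\omega=p(G)$. Symmetry and $b_f(z,z')+b_f(z',z)\le1$ give $\iint b_f(u+u')\,d\omega\le p(G)$. Expanding $\Delta^2$ therefore yields

$$\mathbb Ee^{-\ell_f/2}=1-p(G)+\iint\sqrt{b_fb_p}\,(u+u')\,d\omega\le e^{-\Delta^2(f)/2}. \tag{10}$$

With $u^\circ=p^\circ/g$, symmetry and $\log x\le x-1$ give

$$\mathbb E\ell_{p^\circ}=\int_Gp\log\frac p{p^\circ}+\frac12\iint(u+u')\log\frac{u^\circ+u^{\circ\prime}}{u+u'}\,d\omega\le\int_G\Big(p\log\frac p{p^\circ}-p+p^\circ\Big)\le a^2.$$

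The last step holds because the integrand is nonnegative.

Let $L(f)$ be the sum of $\ell_f$ over both samples, and let $T(f)=n\{\Delta_{\rm loc}^2(f)+\Delta_{\rm res}^2(f)\}$. Apply (10) first to $\mathcal D_2$ and then to $\mathcal D_1$. This gives $\mathbb Ee^{(T(f)-L(f))/2}\le1$ for each fixed $f$. Since $L(\widehat f)\le L(p^\circ)$,

$$T(\widehat f)\le L(p^\circ)+2\log\sum_{s\in\mathcal S}e^{(T(f_s)-L(f_s))/2}.$$

Jensen's inequality gives $\mathbb ET(\widehat f)\le2na^2+2V$. The same argument on $\mathcal D_1$ alone proves the bound for $f_0$. □

Let $\mathbb J_f$ be the joint law of the start and endpoint of a $\tau$-step $f$-walk started from $p$. Put $\beta(f)=20\tau\Delta_{\rm loc}^2(f)$.

**Lemma 2 (Stability of the walk).** *For every $f\ge0$, $\ H^2(\mathbb J_f,\mathbb J_p)\le\beta(f)$.*

*Proof.* We first prove a version of the Hellinger subadditivity inequality of Jayram (2009). Let $P,P'$ be laws of a sequence of length $k$. Let $h_j$ be the squared Hellinger distance between their $j$-th conditional laws, and put $S=\mathbb E_P\sum_jh_j$. We claim that $H^2(P,P')\le10S$.

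Under $P$, let $\Lambda_j$ be the square root of the likelihood ratio of the first $j$ terms. Then $\Lambda_j^2$ is a supermartingale, and $\mathbb E[\Lambda_j\mid\text{past}]=\Lambda_{j-1}(1-h_j/2)$. Let $T$ be the first $j$ with $\Lambda_j>2$, or $k$ if there is none. Telescoping gives $1-\mathbb E\Lambda_T\le S$, and hence $\mathbb E(\Lambda_T-1)^2\le2S$. Also,

$$\Lambda_T-\Lambda_k\le\Lambda_T\mathbf 1\{\Lambda_T>2\}\le2(\Lambda_T-1)^2.$$

Thus $H^2(P,P')=2(1-\mathbb E\Lambda_k)\le10S$.

Apply the claim to the proposals and decisions of the two walks, with $P$ the stationary $p$-walk. The proposal kernels coincide. Put $e(z,z')=(\sqrt{b_f}-\sqrt{b_p})^2$. The squared Hellinger distance between the two decisions equals $e(z,z')+e(z',z)$ if $f+f'>0$. Otherwise that sum equals $1$ and the squared distance is at most $2$. By stationarity, each step contributes at most $2\Delta_{\rm loc}^2(f)$ to $S$. Passing to the start and endpoint cannot increase $H$. □

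**Lemma 3 (Accuracy under the data law).** *Put $\epsilon=\eta+36\beta(f_0)+26\Delta_{\rm res}(\widehat f)$. If $\epsilon<1$, some positive multiple $q$ of $\widehat f$ satisfies*

$$\int p\,\frac{|q-p|}{q+p}\,d\nu\le\epsilon. \tag{11}$$

*Proof.* Use the notation of the residual contrast, and write $\beta_0=\beta(f_0)$. The law $\mathbb J_p$ is symmetric. By Lemma 2 and the triangle inequality, $\mathbb J_{f_0}$ is within squared Hellinger distance $4\beta_0$ of its own reversal. On $G\times G$ these two measures are $u\omega$ and $u'\omega$, so

$$\iint(\sqrt u-\sqrt{u'})^2\,d\omega\le4\beta_0.$$

Call a pair in $G\times G$ *balanced* if $u>0$ and $u'/u\in[1/4,4]$. For other pairs in $G\times G$, we have $u\le4(\sqrt u-\sqrt{u'})^2$. Together with (9), this shows that a pair from $\mathbb J_{f_0}$ is balanced with probability at least $1-17\beta_0$.

Let $w=\widehat f/p$ and $\psi(z,z')=|w-w'|/(w+w')$. Set $\psi=1$ if $pp'=0$ or $w=w'=0$. On balanced pairs, $b_p\in[1/5,4/5]$ and

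$$|b_{\widehat f}-b_p|=\frac{b_p(1-b_p)|w-w'|}{wb_p+w'(1-b_p)}\ge\frac4{25}\psi.$$

The bound $|b_{\widehat f}-b_p|\ge4\psi/25$ also holds when $w=w'=0$. Since $|b_{\widehat f}-b_p|\le2|\sqrt{b_{\widehat f}}-\sqrt{b_p}|$, Cauchy–Schwarz gives

$$\mathbb E_{\mathbb J_{f_0}}\psi\le17\beta_0+13\Delta_{\rm res}(\widehat f).$$

Now (8), Lemma 2 and Assumption 1 give $\mathbb E_{p\otimes p}\psi\le\epsilon$. Choose $z'$ with $\mathbb E_p\psi(Z,z')\le\epsilon$. Because $\epsilon<1$, both $p(z')$ and $w(z')$ are positive. Take $q=\widehat f/w(z')$. □

Lemma 3 says nothing about the mass of $q$ away from the data, which may be infinite. The veto removes this mass.

### A.3 Proof of Theorem 1

Marginal coverage follows from the exchangeability of the calibration points and the test point.

For (i), condition on both training stages and write $\widehat\beta=\beta(\widehat f)$. Suppose that $\epsilon<1$, and take $q$ from Lemma 3. Let $A$ be the set of points that are not vetoed. Put

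$$\widetilde q=q\mathbf 1_A,\qquad E=\{q>4p^\circ\},\qquad R=P_{\widehat f}^\tau.$$

The set $E$ has the form (4), and

$$\|\widetilde q-p\|_1\le p(E)+\int_{E^c}|q-p|+p(A^c)+\int_{E\cap A}q. \tag{12}$$

**Step 1: the first two terms.** By (11),

$$p(E)\le p(q>2p)+p(p^\circ<p/2)\le3\epsilon+2a_1.$$

The set $\{q\le8p\}$ contributes at most $9\epsilon$ to $\int|q-p|$, again by (11). On the rest of $E^c$ we have $p^\circ>2p$, so $|q-p|\le4p^\circ\le8(p^\circ-p)$. Hence $\int_{E^c}|q-p|\le9\epsilon+8a_1$.

**Step 2: real observations are rarely vetoed.** For each $s$, the sets $E_{s,c}$ are nested. Let $U_s$ be the union of the admissible ones. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to $\widehat f/f_s$. It gives $p(U_s)\le1/16$ for all $s$, except with probability at most $2e^{V-n/512}\lesssim1/n$.

Work on this event, and put

$$\rho(z)=\mathrm{TV}\big(P_p^\tau(z,\cdot),p\big)+H^2\big(R(z,\cdot),P_p^\tau(z,\cdot)\big).$$

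Then $\mathbb E_p\rho\le\eta+\widehat\beta$ by Assumption 1 and Lemma 2. If $\rho(z)\le1/16$, then (8) gives $R(z,U_s)\le1/8+2\rho(z)\le1/4$ for every $s$. By Hoeffding's inequality and a union bound, such a point is vetoed with probability at most $e^{V-m/8}\le1/n$. Markov's inequality for $\rho$ now gives

$$\mathbb E\,p(A^c)\lesssim\eta+\widehat\beta+1/n.$$

**Step 3: little spurious mass survives.** By Markov's inequality, $E$ is admissible except with probability at most $32p(E)$. Condition on a validation sample for which it is admissible.

If $z\in A$, more than half of its endpoints lie in $E^c$. Over the seeds, Markov's inequality therefore gives $\mathbb P(z\in A)\le2R(z,E^c)$ for every $z$. The kernel $R$ is reversible with respect to $q\nu$, whether or not that measure is finite. By Tonelli's theorem,

$$\mathbb E\int_{E\cap A}q\ \le\ 2\int_Eq(z)R(z,E^c)\,d\nu\ =\ 2\int_{E^c}q(z)R(z,E)\,d\nu\ \le\ 8\int p^\circ(z)R(z,E)\,d\nu. \tag{13}$$

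The endpoint of the stationary $p$-walk has law $p$. By (8) and Lemma 2, the last integral is at most $a_1+2p(E)+2\widehat\beta$.

**Step 4: conclusion of (i).** Let $\delta=\min\{1,\|\widetilde q-p\|_1\}$ if $\epsilon<1$, and $\delta=1$ otherwise. Then $\delta_n\le\delta$. Bound $\delta$ by $1$ on the exceptional events and by (12) elsewhere. Lemma 1 gives

$$\mathbb E\delta\lesssim\mathbb E\epsilon+a_1+\mathbb E\widehat\beta+1/n\lesssim r+\tau r^2+\eta.$$

**Part (ii).** Let $\bar q=ce^{-\widetilde s}$ be integrable, with $c>0$, and let $C$ be a level region. For almost every $x$, the Neyman–Pearson lemma shows that $C(x)$ maximizes $\int_{A'}\bar q(x,y)\,dy$ over sets $A'$ with $\mu(A')\le\mu(C(x))$. For each such $A'$,

$$\int_{A'}p(x,y)\,dy-\int_{C(x)}p(x,y)\,dy\le\int|\bar q-p|(x,y)\,dy.$$

Take the supremum over $A'$ and integrate against $\nu_X$. This gives $\operatorname{Gap}(C)\le\|\bar q-p\|_1$. Since also $\operatorname{Gap}(C)\le1$, the claim follows.

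**Part (iii).** The calibration order has no ties almost surely. The marginal coverage of $\widehat C_\alpha$, given all the data and seeds, is therefore $\mathrm{Beta}(k,n+1-k)$ with $k=\lceil(n+1)(1-\alpha)\rceil$, or equals $1$ if $k=n+1$. Hence

$$\mathbb E\big|p(\widehat C_\alpha)-(1-\alpha)\big|\le2/\sqrt n\le2r. \tag{14}$$

Without covariates, this is the expectation of the second term of $\operatorname{Err}$. □

### A.4 Proof of Corollary 1

We use a minimum-distance rule in the style of Yatracos (1985). Let $\mathcal T'=\{t+c:t\in\mathcal T,\ c\in\mathbb R\}$, and define

$$\phi_{t,t'}(z)=\big(\mathbf 1\{\widetilde s(z)\le t(x)\}-(1-\alpha)\big)\operatorname{sign}\big(t(x)-t'(x)\big).$$

Choose $\widehat t\in\mathcal T'$ to minimize $\sup_{t'\in\mathcal T'}|\widehat{\mathbb E}\phi_{t,t'}|$, where $\widehat{\mathbb E}$ averages over $\mathcal D_{\rm lev}$.

For each pair from $\mathcal T$, these functions are built from a bounded number of one-dimensional thresholds. The VC inequality, McDiarmid's inequality and a union bound over pairs give $\mathbb E\xi\lesssim\sqrt{V/n}$, where $\xi=\sup_{t,t'}|(\widehat{\mathbb E}-\mathbb E_p)\phi_{t,t'}|$.

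Let $\pi_t$ be the conditional coverage of $\{\widetilde s\le t\}$, and put $e(t)=\mathbb E_X|\pi_t-(1-\alpha)|$. Then $|\mathbb E_p\phi_{t,t'}|\le e(t)$. Coverage is monotone in the level, so for every $t^\circ\in\mathcal T'$,

$$\mathbb E_X|\pi_{\widehat t}-\pi_{t^\circ}|=\mathbb E_p\phi_{\widehat t,t^\circ}+\mathbb E_p\phi_{t^\circ,\widehat t}\le2e(t^\circ)+2\xi.$$

Thus $e(\widehat t)\le3e(t^\circ)+2\xi$.

If $\delta<1$, choose $t^\circ$ with $\{\widetilde s\le t^\circ\}=\{\widetilde q\ge c_\alpha\}$. Fix $v\in(0,1]$. This region can disagree with the oracle only where $|\log(p/c_\alpha)|\le v$ or $|\widetilde q/p-1|\ge v/2$. Hence $e(t^\circ)\le\kappa v+2\delta/v$, and optimizing gives $e(t^\circ)\le3\sqrt{\kappa\delta}$. This bound is trivial if $\delta=1$.

The regions $\widehat C_\alpha$ and $\{\widetilde s\le\widehat t\}$ are nested. The $L^1(P_X)$ distance between their conditional coverages is therefore the difference of their marginal coverages. That difference is at most $e(\widehat t)+|p(\widehat C_\alpha)-(1-\alpha)|$. Combine this with (14), Theorem 1(ii) and Jensen's inequality. □

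### A.5 Proof of Proposition 1

The $p$-walk has Dirichlet form

$$\mathcal E(g)=\frac12\iint\frac{pp'}{p+p'}(g-g')^2\,\nu(dz)Q(z,dz').$$

The integrand is at most $pg^2+p'g'^2$, so $\mathcal E(g)\le\mathbb E_pg^2$. Thus $P_p$ is positive semidefinite for any symmetric $Q$. If its spectral gap is $\gamma$, each step contracts centered functions in $L^2(p)$ by a factor $1-\gamma$.

**Spectral gap.** Let $\varphi_t$ be the $\mathcal N(0,tI)$ density. Put $h^2=1/(L^2D)$, and define $t$ by $h^2=2t(1+1/D)$. Draw $W\sim p$ and $Z'\sim\mathcal N(W,tI)$.

By Jensen's inequality, $Z'$ has density at least $p/e$. For bounded $g$, Cauchy–Schwarz gives $|\nabla(g*\varphi_t)(W)|^2\le\operatorname{Var}(g(Z')\mid W)/t$. The law of total variance and the Poincaré inequality yield

$$\operatorname{Var}_p(g)\le e\,(1+C_P/t)\,\mathbb E\operatorname{Var}(g(Z')\mid W).$$

Two conditionally independent copies of $Z'$ have joint density

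$$\varphi_{2t}(z-z')\,(p*\varphi_{t/2})\big(\tfrac{z+z'}2\big)\lesssim\varphi_{2t}(z-z')\,e^{L|z-z'|/2}\,(p\wedge p')\lesssim\varphi_{h^2}(z-z')\,(p\wedge p').$$

The last step uses $\varphi_{2t}(v)\le\sqrt e\,e^{-L^2|v|^2/2}\varphi_{h^2}(v)$. Hence $\mathbb E\operatorname{Var}(g(Z')\mid W)\lesssim\mathcal E(g)$, and $1/\gamma\lesssim\chi$.

**Mixing from a typical point.** Each step moves with probability at least a universal $c_0>0$. The first point reached from $z$ has density at most $h^{-D}/(c_0p(z))$ relative to $p$. Therefore

$$\mathrm{TV}\big(P_p^{2k}(z,\cdot),p\big)\le(1-c_0)^k+(1-\gamma)^k\big\{h^{-D}/(c_0p(z))\big\}^{1/2}.$$

By Chebyshev's inequality, a cube of side $\ell=4\sqrt{DC_P/\eta}$ has probability at least $1-\eta/4$. It follows that $p(Z)\ge\eta\ell^{-D}/4$ with probability at least $1-\eta/2$. For such points, $k=O(D\chi\log(D\chi/\eta))$ makes the right side at most $\eta/2$. □

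## B PROOFS OF THE LOWER BOUNDS

Constants may now depend on $\alpha$, and $o(1)$ refers to $d\to\infty$. Put $\alpha_0=\min\{\alpha,1-\alpha\}$. Each bound is proved on average over a random problem.

### B.1 Preliminary lemmas

Let $b=2\lfloor(d-1)/4\rfloor$, so that $2^{b/2}\ge B^{25}/2$. Split $2b$ coordinates of $[0,1]^d$ into halves, and one further coordinate into $3b+1$ equal intervals. A **cell** is then specified by two $b$-bit registers and a counter. Two cells are **neighbors** if they differ in the counter and in at most one bit.

**Lemma 4 (Mixing on cells).** *Let $p$ be constant on cells, with cell probabilities $p_v$. Suppose that, for some $\Lambda\ge1$ and every function $g$ on cells,*

$$\operatorname{Var}_p(g)\le\Lambda\sum_{\text{neighbors }\{v,v'\}}(p_v\wedge p_{v'})(g_v-g_{v'})^2.$$

*Then Assumption 1 holds with $\eta=e^{-d}$ whenever $\tau\ge C_1\Lambda d^4$, for a universal $C_1$.*

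*Proof.* The cell of the walk is a reversible Markov chain, and it is positive semidefinite by Appendix A.5. A given neighbor is proposed with probability $\Omega(d^{-3})$, so the gap satisfies $1/\gamma\lesssim\Lambda d^3$. There are at most $e^d$ cells. The average total variation distance of the cell chain is therefore at most $(1-\gamma)^\tau\sum_v\sqrt{p_v}\le(1-\gamma)^\tau e^{d/2}$.

Once a coordinate takes part in an accepted proposal, its relative position within its interval is uniform and independent of the cell process. For each coordinate, this happens with conditional probability $\Omega(d^{-2})$ per step, counting only proposals within the current cell. Some coordinate remains unrefreshed with probability at most $d\,e^{-\Omega(\tau/d^2)}$. Adding the two bounds proves the lemma. □

**Lemma 5 (Error on a plateau).** *If $p=c_0>0$ on a set of probability at least $1-\alpha_0/2$, then every region $C$ satisfies*

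$$\operatorname{Err}(C)\ge\min\Big\{\frac{\alpha_0}2,\ \int_{C^c}(p-c_0)_++\int_C(c_0-p)_+\Big\}.$$

*Proof.* If $\operatorname{Err}(C)<\alpha_0/2$, then $M(\mu(C))\in[\alpha_0/2,1-\alpha_0/2]$. In this range, $M(v)=\int(p-c_0)_++c_0v$. Subtracting $p(C)$ shows that $\operatorname{Gap}(C)$ equals the second expression. □

### B.2 Proof of Theorem 2(i)

It suffices to prove the bound for each term separately.

**The first term.** Choose $K=\lfloor V\rfloor$ disjoint pairs of intervals in the first coordinate, each interval of length $\ell=\alpha_0/(4K)$. In pair $i$, a fair bit $\sigma_i$ decides which interval has density $1+\epsilon$ and which has density $1-\epsilon$, where $\epsilon\le1/2$. The density is $1$ elsewhere. The class consists of all $2^K$ choices.

In each step, the first coordinate regenerates from its stationary law with probability $\Omega(1/d)$. Each other coordinate is refreshed with probability $\Omega(1/d)$. Thus $O(d^2)$ steps suffice for Assumption 1.

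Let $A_i^+$ and $A_i^-$ be the accepted fractions of the high and low slabs of pair $i$. Lemma 5 gives

$$\operatorname{Err}\ge\epsilon\ell\sum_i(1-A_i^++A_i^-).$$

Flipping $\sigma_i$ changes the law of the sample by $O(n\ell\epsilon^2)$ in KL divergence. For $\epsilon=c\min\{1,\sqrt{V/n}\}$, Pinsker's inequality gives $\mathbb E(A_i^+-A_i^-)\le1/2$. Hence $\mathbb E\operatorname{Err}\ge\alpha_0\epsilon/8$.

**The second term: the density.** We connect scattered heavy cells by light routes that can be followed only with a secret key. Put

$$K=\lfloor V/d\rfloor,\qquad\lambda=3C_1d^5/\tau,\qquad N=B^3,\qquad N_*=\big\lceil N\max\{32K/\alpha_0,\ 200nb\lambda\}\big\rceil.$$

Taking $C$ large ensures $3b\lambda\le\alpha_0/8$ and $N_*\le B^5$.

Choose distinct random $b$-bit *labels* as follows. There are $N_*$ main labels, each with weight $1$ and key $0$. Each block $i\le K$ has $N$ dense labels of weight $2$, $4N$ sparse labels of weight $1/2$, and an independent uniform key $\kappa_i\in\{0,1\}^b$. The two groups in a block carry tags $0$ and $1$. A fair bit $\sigma_i$ is the tag of the dense group.

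The *route* of a label $u$ with key $\kappa$ starts at the cell $(u,0,0)$ and advances the counter at every step. It has three legs of $b$ steps each:

1. Write $\kappa$ into the second register, one bit at a time.
2. Erase $u$ from the first register.
3. Erase $\kappa$ from the second register.

Every route ends at the root $(0,0,3b)$. A label of weight $w$ puts weight $w$ on its starting cell and adds $\lambda w$ to each later cell of its route. Dividing by the total weight $W=(N_*+4NK)(1+3b\lambda)$ defines $p$.

To check mixing, bound $\operatorname{Var}_p(g)$ by $\mathbb E_p(g-g_{\rm root})^2$ and apply Cauchy–Schwarz along each route. A route of weight $w$ has total weight at most $2w$, and it gives at least $\lambda w$ to both ends of each of its edges. So Lemma 4 applies with $\Lambda=6b/\lambda$, and Assumption 1 holds.

**The second term: the class.** A score is indexed by guesses $(\theta_i,k_i)_{i\le K}$ for $(\sigma_i,\kappa_i)_{i\le K}$. Its function $f_s$ is built like the true weights, with these changes in block $i$:

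- Labels with tag $\theta_i$ have weight $2$, and the others have weight $1/2$.
- Routes use the key $k_i$.
- The second leg receives its weight only if $k_i=\kappa_i$.
- The block adds $4N\lambda$ to each cell of the third leg, whatever the guess.

The correct guesses give a multiple of $p$, and $\log|\mathcal S|=K(b+1)\log2\le V$.

**The second term: the error.** The starting cells of the main labels form a plateau of probability at least $1-\alpha_0/4$. Let $A_i^+$ and $A_i^-$ be the accepted fractions of the dense and sparse starting cells of block $i$. Since $2NK/W\le\alpha_0/2$, Lemma 5 gives

$$\operatorname{Err}\ge\frac NW\sum_i(1-A_i^++A_i^-). \tag{15}$$

Fix $i$ and condition on the construction outside block $i$. Give the rule a uniform candidate from the starting cells with a fixed tag in block $i$. Consider three bad events:

- An observation is drawn from the weight that block $i$ adds to later route cells. This has probability at most $12nb\lambda N/W\le0.06$.
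- Two of the $n+1$ supplied points have the same block-$i$ label. This has probability $O(B^2/N)=o(1)$.
- A query has second register $\kappa_i$, or has an unsupplied block-$i$ label in its first register.

Until a bad event occurs, the rule's view can be simulated without $\sigma_i$, $\kappa_i$ or the unsupplied labels. Indeed, the two tags have equal total weight, each supplied label is fresh and uniform, and the query answers depend on block $i$ only through the supplied labels and their tags. In this simulation, the third event has probability $O(BN/2^b)=o(1)$.

The acceptance probabilities under $\sigma_i=0$ and $\sigma_i=1$ therefore differ by at most $0.12+o(1)$. Averaging over the tag gives $\mathbb E(A_i^+-A_i^-)\le1/2$. By (15),

$$\mathbb E\operatorname{Err}\ge\frac{NK}{2W}\ge c\min\Big\{1,\frac K{nb\lambda}\Big\}\ge c'\min\Big\{1,\frac{\tau V}{d^7n}\Big\}.\qquad□$$

### B.3 Proof of Theorem 2(ii) and (iii)

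**Embedded expanders.** Form a 4-regular graph on $N$ *hubs* by joining $u$ to $\varpi_1(u)$ and $\varpi_2(u)$, for independent uniform permutations $\varpi_1,\varpi_2$. By Friedman (2008), its second adjacency eigenvalue is at most $2\sqrt3+0.1<4$ with probability tending to one as $N\to\infty$.

Give the hubs independent uniform $b$-bit labels, and keep the second register at zero. A hub occupies the cell with its label and counter $0$. For $a\in\{1,2\}$ and $1\le j<b$, the $j$-th cell on the edge from $u$ to $\varpi_a(u)$ has a counter encoding $(a,j)$. Its first $j$ bits come from the label of $\varpi_a(u)$, and the rest come from the label of $u$. Consecutive cells are neighbors.

We use one or more independent graphs, each with at least $B^3$ hubs and with at most $B^4$ hubs in total. With probability $1-o(1)$, all first halves of labels are distinct, as are all second halves. Every cell contains a full half-label of one of its endpoints, so the embedding is then injective.

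Let $p$ be uniform on the cells of the first graph. The eigenvalue bound and Cauchy–Schwarz along the edges verify Lemma 4 with $\Lambda=O(d^2)$. Thus Assumption 1 holds for $\tau\ge Cd^6$. Conditioning on injectivity and on the eigenvalue bound for the first graph changes every probability below by $o(1)$.

**Exploration.** We use the birthday argument for random regular graphs (cf. Goldreich & Ron, 2002). Suppose that a rule is supplied with at most $B+1$ uniform points, each from one of the graphs, and makes at most $B$ membership queries to their union.

For each supplied point, reveal its hub or the two endpoints of its edge. Whenever a query shares a half-label with a revealed hub, reveal the four neighbors of that hub. This reveals $O(B)$ hubs in total. It determines every answer, unless a query shares a half-label with an unrevealed hub.

The latter event has probability $O(B^5/2^{b/2})=o(1)$. A newly exposed hub coincides with an earlier one with probability $O(B^2/B^3)=o(1)$. Outside these events, the rule explores disjoint 4-regular trees with fresh uniform labels, one tree for each supplied point. The law of this ideal view does not depend on the sizes of the graphs, or on which graphs supplied the points.

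**Part (iii).** Let $e^{-s}$ be the indicator of one embedded graph, with $N=B^3$ or $N=B^4$. The two integrals differ by a factor $B$, while the two views are within $o(1)$ in total variation. No output is within a factor less than $\sqrt B$ of both integrals. The rule therefore fails with probability at least $1/2-o(1)$ in one of the cases.

**Part (ii).** Use $B$ graphs with $B^3$ hubs each, and a class of $\lfloor e^V\rfloor$ scores. At a uniformly random index, $f_s$ is the indicator of the first graph. Every other $f_s$ is the indicator of the union of all graphs, with each cell deleted independently with probability $1/B$.

Let $k=\lfloor V/d\rfloor$. In the ideal view, the rule evaluates at most $B$ cells in the trees of the observations and at most $k$ cells in the tree of the candidate. Generate their deletion indicators in advance, as an $|\mathcal S|\times(B+k)$ array. Each newly evaluated cell uses the next unused column of its type.

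All rows have i.i.d. $\mathrm{Bernoulli}(1/B)$ entries, except the row of the correct score. That row is $(0^B,0^k)$ if the candidate comes from the first graph, and $(0^B,1^k)$ if it comes from another graph. An ordinary row equals each of these patterns with probability at least $B^{-k}/4$.

Planting a pattern of probability $\vartheta$ in a uniformly random row gives likelihood ratio $\#\{\text{rows with that pattern}\}/(|\mathcal S|\vartheta)$ relative to an ordinary array. Its variance is at most

$$\frac1{|\mathcal S|\vartheta}\le\frac{4B^k}{\lfloor e^V\rfloor}=o(1).$$

The two arrays, and hence the two views, are therefore within $o(1)$ in total variation.

Let $\pi$ be the coverage of the rule's region, and let $A$ be the accepted fraction of the other $B-1$ graphs. We have shown that $\mathbb EA\ge\mathbb E\pi-o(1)$. Hence $A\ge1/(B-1)$ with probability at least $\mathbb E\pi-o(1)$. On this event, the region has at least the volume of the support of $p$, so

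$$\operatorname{Err}=1-\pi+|\pi-(1-\alpha)|\ge\alpha.$$

Finally, $\mathbb E\pi\ge1-\alpha-\mathbb E\operatorname{Err}$. Combining these bounds gives $\mathbb E\operatorname{Err}\ge\alpha(1-\alpha)/2-o(1)$. □
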